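# A second moment proof of the oracle inequalities for pure jump Lévy processes with irregular or noisy observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comte and Genon-Catalot stated two oracle inequalities for a penalized Fourier estimator of $g(x)=x\nu(x)$, where $\nu$ is the Lévy density of a pure jump process with finite variation. One concerns regular sampling with a small noise, the other irregular sampling without noise. The known argument uses Talagrand's and Rosenthal's inequalities and moments of order eight. We prove both results at once by variance computations. We keep the assumption that $g$ and $xg$ are square integrable, and need only moments of order two. For $n$ observations at deterministic times up to $T\ge2$, the proof covers cutoffs up to $T$ and noise levels up to $\min(1/n,1/T^2)$. The remainder $\ln^2(T)/T$ improves to $\ln(T)/T$.

**Keywords.** Adaptive estimation. Lévy density. Oracle inequality. Irregular sampling. Noisy data. Second moment method.

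## 1. Introduction

Lévy processes are a standard model for prices with jumps (see *e.g.* Cont and Tankov (2004)), and many authors have studied the nonparametric estimation of their jump measure (see *e.g.* Figueroa-López and Houdré (2006), Neumann and Reiss (2009)). We consider a pure jump Lévy process $(L_t)$ with characteristic function

$$\psi_t(u)=\mathbb E(e^{iuL_t})=\exp\Big(t\int(e^{iux}-1)\nu(x)dx\Big),\qquad \int|x|\nu(x)dx<\infty. \tag{1}$$

For high frequency data, Comte and Genon-Catalot (2009) estimate $g(x)=x\nu(x)$ by Fourier inversion and choose the cutoff by penalization. In Comte and Genon-Catalot (2010b), cited below as [CG], they extend the resulting oracle inequality to noisy observations (Theorem 6.1) and to irregular sampling (Theorem 6.2).

Because of their length, the proofs of these two theorems are omitted from [CG], which refers to the argument of 2009. That argument rests on the inequality of Talagrand (1996) and on Rosenthal type moment bounds. Since Talagrand's inequality concerns bounded variables, this route also requires truncating the increments (see *e.g.* Comte and Genon-Catalot (2010a)). Duval and Kappus (2019) obtain oracle bounds for Fourier estimators from Hoeffding's inequality, but for another selection rule and with a logarithmic loss. We know of no earlier proof for the estimators of [CG] that avoids concentration inequalities.

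The purpose of this paper is to give such a proof, with the same estimators, penalties and collections of cutoffs. It rests on three observations.

- The squared stochastic error is a double sum over the observations. Its diagonal is bounded, path by path, by the empirical penalty plus a small deterministic term. In the other terms no increment is multiplied by itself, so their variance involves only second moments.
- This error increases with the cutoff, while the penalty is linear in it. It is therefore enough to control the cutoffs $1,2,4,\dots$, and for so few values a variance bound suffices.
- At the noise level allowed in [CG], a Lipschitz bound reduces noisy data to noiseless data. The dependence between noisy increments never has to be studied.

The individual devices have earlier sources. Splitting an integrated squared error into a diagonal and a degenerate $U$-statistic is classical (see Hall (1984)). Lerasle *et al.* (2016) and Lacour *et al.* (2017) combine this splitting with exponential inequalities. Model selection by moment bounds appears, for regression, in Li (1987) and Baraud (2000), and dyadic blocking is standard. Our deterministic lemma is a variant of Lemma 2.1 of Comte and Johannes (2012). The kernel $\mathbb E(Z^2e^{i(u-v)Z})$ of an increment $Z$, which enters our variance computation, is used by Comte and Genon-Catalot (2010a) to bound the variance parameter in Talagrand's inequality.

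Section 2 fixes the notation and assumptions. Section 3 states the oracle inequality, deduces the theorems of [CG], and presents the two steps of the argument. Section 4 contains some comments. The proofs are in Section 5, and the Appendix establishes the elementary facts about increments that they use.

## 2. Notation and assumptions

Let $0=t_0<t_1<\dots<t_n$ be deterministic and set

$$\Delta_k=t_k-t_{k-1},\qquad T=\sum_{k=1}^n\Delta_k,\qquad h=\frac1T\sum_{k=1}^n\Delta_k^2 .$$

In the notation of [CG], $T=n\bar\Delta$ and $h=\bar\Delta_2/\bar\Delta$. For a regular step $\Delta$, we have $T=n\Delta$ and $h=\Delta$. The data are

$$V_k=Z_k+\delta\eta_k,\qquad Z_k=L_{t_k}-L_{t_{k-1}},\qquad \eta_k=\varepsilon_k-\varepsilon_{k-1},\qquad k=1,\dots,n,$$

where $\delta\ge0$ and the $\varepsilon_k$ are i.i.d., centered, of variance one and independent of $(L_t)$. We only use that $(\eta_k)$ is independent of $(L_t)$ and that $\mathbb E(\eta_k^2)\le2$.

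We write $f^*(u)=\int e^{iux}f(x)dx$, and denote by $\|f\|$ and $\|f\|_1$ the norms of $\mathbb L^2(\mathbb R)$ and $\mathbb L^1(\mathbb R)$. In the frequency domain we use

$$\langle F,G\rangle_{(m)}=\frac1{2\pi}\int_{-\pi m}^{\pi m}F(u)\overline{G(u)}\,du,\qquad \|F\|_{(m)}^2=\langle F,F\rangle_{(m)} .$$

Thus $\|1\|_{(m)}^2=m$, and $\|f^*\|_{(m)}\le\|f\|$ by Plancherel's formula. Our assumptions are:

**(A1)** $\sigma^2:=\int x^2\nu(x)dx<\infty$.

**(A2)** $\int(1+x^2)g^2(x)dx<\infty$.

Theorems 6.1 and 6.2 of [CG] assume (A2) and $\int x^8\nu(x)dx<\infty$. The latter implies (A1), by (1) and the inequality $x^2\le|x|+x^8$.

The estimators are defined by

$$\hat g^*(u)=\frac1T\sum_{k=1}^nV_ke^{iuV_k},\qquad \hat g_m(x)=\frac1{2\pi}\int_{-\pi m}^{\pi m}e^{-iux}\hat g^*(u)du. \tag{2}$$

The function $g_m$ is obtained by replacing $\hat g^*$ with $g^*$ in the second formula. Plancherel's formula gives

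$$\|\hat g_m-g\|^2=\|g-g_m\|^2+e_m,\qquad\text{where } e_m:=\|\hat g^*-g^*\|_{(m)}^2. \tag{3}$$

## 3. Cutoff selection and risk of the adaptive estimator

### 3.1. The oracle inequality

Let $\mathcal M_n=\{1,\dots,m_n\}$ with $1\le m_n\le T$. Following [CG], set

$$\hat m=\arg\min_{m\in\mathcal M_n}\big(-\|\hat g_m\|^2+\mathrm{pen}(m)\big),\qquad \mathrm{pen}(m)=\kappa\,\frac m{T^2}\sum_{k=1}^nV_k^2, \tag{4}$$

taking the smallest minimizer in case of a tie. Write

$$J=\int_{-\pi m_n}^{\pi m_n}u^2|g^*(u)|^2du .$$

**Theorem 3.1.** *Assume (A1), (A2), $T\ge2$, $m_n\le T$ and*

$$0\le\delta\le\min(1/n,\,1/T^2). \tag{5}$$

*Then, for every $\kappa\ge72$,*

$$\mathbb E\|\hat g_{\hat m}-g\|^2\le\min_{m\in\mathcal M_n}\Big(6\|g-g_m\|^2+4\,\mathbb E(\mathrm{pen}(m))\Big)+C'h^2J+C''\,\frac{\ln T}{T}, \tag{6}$$

*where $C'$ and $C''$ depend only on $g$.*

The two theorems of [CG] assert an inequality of the form (6), for a universal $\kappa$ and large $T$, with $\ln^2T$ in place of $\ln T$. Both follow from Theorem 3.1.

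- **Regular sampling with noise** ([CG], Theorem 6.1). Here $\Delta_k=\Delta$, $\delta=\Delta^4$ and $n\Delta^3\le1$. Then $\Delta\le1$, so $n\delta=\Delta\cdot n\Delta^3\le1$. Also $T^2\delta=(n\Delta^3)^2\le1$. Hence (5) holds. Formulas (2) and (4) define the estimator $\hat{\hat g}_{HFN}$ of [CG], and $h=\Delta$. The further assumption $\int|\mathbb E(\eta_1e^{iv\eta_1})|^2dv<\infty$ made there is not needed.
- **Irregular sampling without noise** ([CG], Theorem 6.2). Here $\delta=0$, so (5) holds. Formulas (2) and (4) define the estimator $\hat{\hat g}_{IR2}$ of [CG], and $h=\bar\Delta_2/\bar\Delta$.

The adaptive rates follow as usual. Suppose that $\int(1+u^2)^a|g^*(u)|^2du<\infty$ for some $a>0$. Then $\|g-g_m\|^2=O(m^{-2a})$ and $J=O(T^{2(1-a)_+})$. For bounded $h$, we also have $\mathbb E(\mathrm{pen}(m))=O(m/T)$. Taking $m=\lfloor T^{1/(2a+1)}\rfloor$ in (6) gives the following.

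**Corollary 3.1.** *Under the assumptions of Theorem 3.1 and the above regularity condition, fix $\kappa\ge72$, take $m_n=\lfloor T\rfloor$ and let $T\to\infty$. If $hT=O(1)$, or if $a\ge1$ and $h^2T=O(1)$, then*

$$\mathbb E\|\hat g_{\hat m}-g\|^2=O(T^{-2a/(2a+1)}).$$

### 3.2. The two steps of the argument

The first step is deterministic.

**Lemma 3.1.** *Suppose that $e_m\le\frac13\mathrm{pen}(m)+R$ for all $m\in\mathcal M_n$. Then, for all $m\in\mathcal M_n$,*

$$\|\hat g_{\hat m}-g\|^2\le6\|g-g_m\|^2+4\,\mathrm{pen}(m)+6R .$$

The second step compares the stochastic error with the empirical penalty in the absence of noise. Set

$$\theta_k(u)=\mathbb E(Z_ke^{iuZ_k}),\qquad X_k(u)=Z_ke^{iuZ_k}-\theta_k(u),\qquad \xi=\sum_{k=1}^nX_k,\qquad S=\sum_{k=1}^nZ_k^2 .$$

**Proposition 3.1.** *Assume (A1), (A2), $T\ge2$ and $m_n\le T$. There is a random variable $Q\ge0$ such that*

$$\|\xi\|_{(m)}^2\le6mS+Q\quad\text{for all }m\in\mathcal M_n,\qquad\text{and}\qquad \mathbb E(Q)\le C\,(T\ln T+T^2h^2J),$$

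*where $C$ depends only on $g$.*

## 4. Concluding remarks

The proof uses Plancherel's formula, the Cauchy–Schwarz inequality and the additivity of variances for uncorrelated variables. It needs no concentration inequality, no truncation level, and no event on which the empirical penalty is close to its mean.

It also covers cases outside the statements of [CG]. Irregular sampling and noise satisfying (5) may occur together. The jumps may have heavy tails: the density $\nu(x)=(1+|x|)^{-4}$ satisfies (A1) and (A2), although its third absolute moment is infinite.

We have not tried to optimize the value $72$. Like the two theorems of [CG], inequality (6) is informative when $h$ is small. The low frequency estimators, which divide by an empirical characteristic function, are not treated here.

## 5. Proofs

### 5.1. Proof of Lemma 3.1

Fix $m$ and let $p=\max(m,\hat m)$. For $j\le p$, we have $\|\hat g_p-\hat g_j\|^2=\|\hat g_p\|^2-\|\hat g_j\|^2$. Hence the definition of $\hat m$ gives

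$$\|\hat g_p-\hat g_{\hat m}\|^2\le\|\hat g_p-\hat g_m\|^2+\mathrm{pen}(m)-\mathrm{pen}(\hat m).$$

Integrating $|\hat g^*|^2\le2|g^*|^2+2|\hat g^*-g^*|^2$ over $\pi m<|u|\le\pi p$ yields

$$\|\hat g_p-\hat g_m\|^2\le2\|g-g_m\|^2+2e_p .$$

By (3), we also have $\|\hat g_p-g\|^2\le\|g-g_m\|^2+e_p$. Therefore

$$\begin{aligned}\|\hat g_{\hat m}-g\|^2&\le2\|\hat g_p-g\|^2+2\|\hat g_p-\hat g_{\hat m}\|^2\\&\le6\|g-g_m\|^2+6e_p+2\,\mathrm{pen}(m)-2\,\mathrm{pen}(\hat m).\end{aligned}$$

Since $p$ is $m$ or $\hat m$, the hypothesis gives $6e_p\le2\,\mathrm{pen}(m)+2\,\mathrm{pen}(\hat m)+6R$. The result follows. $\square$

### 5.2. Proof of Proposition 3.1

If $g=0$ almost everywhere, then $\xi=0$ and we take $Q=0$. Otherwise,

$$\lambda:=\int(1-\cos x)\nu(x)dx\in(0,\infty).$$

We first assume $\lambda h\le1$, which is the case of interest.

*Expansion of the square.* For $\ell\ge1$, put

$$U_\ell=2\sum_{j<k}\langle X_j,X_k\rangle_{(\ell)} .$$

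These scalar products are real, because $X_k(-u)=\overline{X_k(u)}$. By (11) in the Appendix, $\|\theta_k\|_{(\ell)}\le\Delta_k\|g\|$. Hence $\|X_k\|_{(\ell)}^2\le2\ell Z_k^2+2\Delta_k^2\|g\|^2$, and

$$\|\xi\|_{(\ell)}^2\le2\ell S+2Th\|g\|^2+U_\ell. \tag{7}$$

*Variance of $U_\ell$.* Let $\tau_k(w)=\mathbb E(Z_k^2e^{iwZ_k})$. The covariance kernel of $X_k$ is

$$c_k(u,v)=\mathbb E\big(X_k(u)\overline{X_k(v)}\big)=\tau_k(u-v)-\theta_k(u)\overline{\theta_k(v)} .$$

Let $N_k$ be its norm in $\mathbb L^2\big([-\pi\ell,\pi\ell]^2,\,du\,dv/(2\pi)^2\big)$. The triangle inequality, followed by (11) and Plancherel's formula, gives

$$\begin{aligned}N_k&\le\Big(\frac{\ell}{2\pi}\int_{\mathbb R}|\tau_k(w)|^2dw\Big)^{1/2}+\|\theta_k\|_{(\ell)}^2\\&\le\sqrt\ell\,\big(\Delta_k\|xg\|+\Delta_k^2\|g\|_1\|g\|\big)+\Delta_k^2\|g\|^2 .\end{aligned}$$

Since $h\le1/\lambda$, it follows that $\sum_kN_k\le AT\sqrt\ell$, with $A=\|xg\|+\|g\|(\|g\|_1+\|g\|)/\lambda$.

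The terms of $U_\ell$ are square integrable, by independence and the bound $|X_k(u)|\le|Z_k|+\mathbb E|Z_k|$. This bound also justifies the use of Fubini's theorem below. Two distinct terms are orthogonal: some index occurs in only one of them, and the corresponding $X_k$ is centered and independent of the others. Moreover, for $j\ne k$,

$$\mathbb E\big(\langle X_j,X_k\rangle_{(\ell)}^2\big)=\frac1{(2\pi)^2}\iint_{[-\pi\ell,\pi\ell]^2}c_j(u,v)\overline{c_k(u,v)}\,du\,dv\le N_jN_k .$$

Consequently,

$$\mathbb E(U_\ell^2)\le4\sum_{j<k}N_jN_k\le2A^2T^2\ell. \tag{8}$$

*A lower bound for $S$.* Let $W=\sum_k2(1-\cos Z_k)$ and $\mu=\mathbb E(W)$. Then $W\le S$. The summands of $W$ are independent and lie in $[0,4]$, so each has variance at most four times its mean. Also,

$$\mathbb E(\cos Z_k)\le|\psi_{\Delta_k}(1)|=e^{-\lambda\Delta_k}\le1-\lambda\Delta_k+\lambda^2\Delta_k^2/2 .$$

Thus

$$\mathrm{Var}(W)\le4\mu,\qquad \mu\ge\lambda T(2-\lambda h)\ge\lambda T. \tag{9}$$

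*Definition of $Q$.* We apply the inequality $x\le y+x^2/(4y)$, valid for real $x$ and $y>0$, first to $(x,y)=(U_\ell,\ell\mu/2)$ and then to $(x,y)=(\mu-W,\mu/2)$. This gives

$$U_\ell\le\frac{\ell\mu}2+\frac{U_\ell^2}{2\ell\mu},\qquad \frac\mu2\le S+\frac{(W-\mu)^2}{2\mu}. \tag{10}$$

Let $\mathcal D=\{1,2,4,\dots\}\cap[1,2T]$, which has at most $2+\log_2T$ elements, and set

$$Q=2Th\|g\|^2+T\,\frac{(W-\mu)^2}{\mu}+\sum_{\ell\in\mathcal D}\frac{U_\ell^2}{2\ell\mu}.$$

Given $m\in\mathcal M_n$, choose $\ell\in\mathcal D$ with $m\le\ell\le2m$. By (7) and (10),

$$\|\xi\|_{(m)}^2\le\|\xi\|_{(\ell)}^2\le3\ell S+Q\le6mS+Q .$$

By (8) and (9),

$$\mathbb E(Q)\le\frac{2T\|g\|^2}\lambda+4T+(2+\log_2T)\,\frac{A^2T}{\lambda}\le C\,T\ln T .$$

*The case $\lambda h>1$.* Here the trivial choice $Q=\|\xi\|_{(m_n)}^2$ suffices. By independence and (12),

$$\mathbb E(Q)\le m_n\sum_k\mathbb E(Z_k^2)\le T^2(\sigma^2+h\|g\|_1^2)\le T^2h^2(\lambda^2\sigma^2+\lambda\|g\|_1^2).$$

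Since $\mathrm{Im}\int_0^1g^*(u)du=\lambda>0$, the number $\int_0^1u^2|g^*(u)|^2du$ is positive. It depends only on $g$ and is at most $J$. Hence $\mathbb E(Q)\le CT^2h^2J$. $\square$

### 5.3. Proof of Theorem 3.1

By (11), we can write $\hat g^*-g^*=\xi/T+B+D$, where

$$B(u)=\frac{g^*(u)}T\sum_k\Delta_k(\psi_{\Delta_k}(u)-1),\qquad D(u)=\frac1T\sum_k\big(V_ke^{iuV_k}-Z_ke^{iuZ_k}\big).$$

The first bound in (12) gives $|B(u)|\le h\|g\|_1|ug^*(u)|$, so

$$\|B\|_{(m_n)}^2\le\frac{\|g\|_1^2}{2\pi}\,h^2J .$$

For the noise term, note that $|V_ke^{iuV_k}-Z_ke^{iuZ_k}|\le\delta|\eta_k|(1+|u||Z_k|)$. Hence, for $|u|\le\pi T$,

$$|D(u)|\le\delta\sum_k|\eta_k|\Big(\frac1T+\pi|Z_k|\Big).$$

We square this bound and use $\mathbb E|\eta_j\eta_k|\le2$, the independence of the noise and the process, and $m_n\le T$. With (13) and then (5), we obtain

$$\begin{aligned}\mathbb E\|D\|_{(m_n)}^2&\le2T\delta^2\,\mathbb E\Big[\Big(\frac nT+\pi\sum_k|Z_k|\Big)^2\Big]\\&\le\frac{4n^2\delta^2}T+4\pi^2\delta^2\big(T^3\|g\|_1^2+T^2\sigma^2\big)\le\frac{4+4\pi^2(\|g\|_1^2+\sigma^2)}{T}.\end{aligned}$$

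With $Q$ from Proposition 3.1, define

$$R=\frac{2Q}{T^2}+4\|B\|_{(m_n)}^2+4\|D\|_{(m_n)}^2+\frac{24\delta^2}T\sum_k\eta_k^2 .$$

The last term has expectation at most $48n\delta^2/T\le48/T$. Therefore

$$\mathbb E(R)\le C'h^2J+C''\,\frac{\ln T}{T},$$

with constants depending only on $g$.

Finally, $S\le2\sum_kV_k^2+2\delta^2\sum_k\eta_k^2$. For every $m\in\mathcal M_n$, Proposition 3.1 and $\kappa\ge72$ then give

$$e_m\le\frac2{T^2}\|\xi\|_{(m)}^2+4\|B\|_{(m_n)}^2+4\|D\|_{(m_n)}^2\le\frac{24m}{T^2}\sum_kV_k^2+R\le\frac13\mathrm{pen}(m)+R .$$

Applying Lemma 3.1 and taking expectations proves (6). $\square$

## 6. Appendix

The following facts are standard, and we include their proof for completeness.

**Lemma 6.1.** *Under (1) and (A1), each $Z_k$ is square integrable, and*

$$\mathbb E(Z_ke^{iuZ_k})=\Delta_kg^*(u)\psi_{\Delta_k}(u),\qquad \mathbb E(Z_k^2e^{iuZ_k})=\big(\Delta_k(xg)^*(u)+\Delta_k^2g^*(u)^2\big)\psi_{\Delta_k}(u), \tag{11}$$

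$$|\psi_{\Delta_k}(u)-1|\le\Delta_k\|g\|_1|u|,\qquad \mathbb E(Z_k^2)\le\Delta_k\sigma^2+\Delta_k^2\|g\|_1^2, \tag{12}$$

$$\mathbb E\Big[\Big(\sum_k|Z_k|\Big)^2\Big]\le T^2\|g\|_1^2+T\sigma^2. \tag{13}$$

*Proof.* Since $g$ and $xg$ are integrable, (1) can be differentiated twice under the integral sign, with $\psi_t'=itg^*\psi_t$ and $(g^*)'=i(xg)^*$. Thus $Z_k$ is square integrable and (11) holds. The bound $|\psi_t'|\le t\|g\|_1$ gives the first part of (12). Setting $u=0$ in (11) gives the second part, and also $\mathrm{Var}(Z_k)=\Delta_k\sigma^2$.

Splitting the integral in (1) at $x=0$ shows that $(L_t)$ has the law of the difference of two driftless subordinators. Their means at time $t$ add up to $t\|g\|_1$, so $\mathbb E|Z_k|\le\Delta_k\|g\|_1$. The variables $|Z_k|$ are independent and $\mathrm{Var}(|Z_k|)\le\mathrm{Var}(Z_k)$, which gives (13). $\square$
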